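# The exact range of the normal approximation for the random integration test of high-dimensional linear hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Hong, Niu and Bai proved a central limit theorem for a weighted $L_2$ statistic that tests a linear hypothesis on high-dimensional means. We determine the worst-case size of the resulting test at all polynomially small levels, up to a factor $n^{o(1)}$, assuming only moments of order $s>2$. Let $d$ be the effective dimension. Under the usual Cramér restriction on the spectrum, the studentized statistic has normal tails in relative error below the threshold $x^2=4(s-2)\log n+2s\log d$, and need not have them above it. For independent factors, the exact coefficient of $\log d$ is $4(s-1)$. A safeguard on the variance estimator extends the range to a power of $n$ with no loss of asymptotic power.

## 1 Introduction

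Tests on high-dimensional mean vectors are often run in large batches, with one test for each gene set or each contrast. After a multiplicity correction, each test is carried out at a very small level. A central limit theorem does not justify such a level. One needs the ratio of the true rejection probability to the nominal one to tend to one.

Consider $q$ independent samples $\mathbf x_{i1},\dots,\mathbf x_{in_i}\in\mathbb R^p$, each i.i.d. with mean $\mu_i$ and covariance $\Sigma_i$, and put $n=\sum_i n_i$. For given scalars $\beta_i$, the problem is
$$
\mathrm H_0:\ \mu:=\sum_{i=1}^q\beta_i\mu_i=0\qquad\text{vs.}\qquad \mathrm H_1:\ \mu\ne0. \tag{1}
$$
Building on [1, 2], Li, Hong, Niu and Bai [3] proposed a weighted statistic $T_n$ for (1). They proved its asymptotic normality under a factor model with eight moments, a trace condition and a local-alternative condition. More general hypotheses are treated in [4]. Approximations by Gaussian quadratic forms for arbitrary covariances appear in [5, 6, 7], and sharp Berry–Esseen bounds for fixed degenerate kernels in [8]. All these results control absolute errors.

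Relative errors are well understood for linear statistics. Under $s$ moments, a standardized sum has normal tails up to $x^2=(s-2)\log n$ [9], whereas Student's statistic has them up to a power of $n$ [10, 11]. Polynomial ranges also hold for Hotelling's statistic [12] and for studentized nondegenerate U-statistics [13, 14]. For degenerate U-statistics, [15] gives a Cramér-type theorem for bounded kernels, and [16] gives self-normalized logarithmic asymptotics for a fixed kernel. Neither covers the studentized statistic $T_n/\hat\sigma$ of [3], whose kernel is unbounded and changes with $n$.

In this paper we show that $T_n/\hat\sigma$ behaves differently from both the standardized and the studentized sum. Studentization multiplies the threshold $(s-2)\log n$ by four and adds a multiple of $\log d$, but it does not give a polynomial range. Beyond the threshold, the worst-case tail passes through infinitely many phases, caused by clusters of $2,3,\dots$ large observations. We find the exact exponent in every phase, and we modify $\hat\sigma$ so that these phases disappear. To our knowledge, the results are new even for the two-sample statistic of [2].

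Two ideas in the proofs are borrowed. Lindeberg replacement was used for quadratic statistics in [5, 6] and for large deviations in [17]. Setting aside the large observations of a self-normalized statistic goes back to [10, 11].

Section 2 states the results, Section 3 describes the least favourable models, and Section 4 concludes. The proofs are in Appendix A.

## 2 Methodology and main results

### 2.1 The test statistic

Let $W$ be a deterministic positive semidefinite matrix. Random integration [3] produces a diagonal matrix plus a matrix of rank one. Relabel the observations as $\mathbf x_1,\dots,\mathbf x_n$, and let $\Lambda_i$ index the $i$th sample. For distinct $a\in\Lambda_i$ and $b\in\Lambda_l$, write $e=\mathbf 1\{i=l\}$ and set
$$
L_{ab}=\frac{\beta_i\beta_l}{n_in_l}\mathbf x_a^\top W\mathbf x_b,\qquad
\tilde A_{ab}=L_{ab}-\frac{\sum_{b'\in\Lambda_l}L_{ab'}}{n_l-2e}-\frac{\sum_{a'\in\Lambda_i}L_{a'b}}{n_i-2e}+\frac{\sum_{a'\in\Lambda_i,b'\in\Lambda_l}L_{a'b'}}{(n_i-e)(n_l-2e)},
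$$
with $L_{aa}=\tilde A_{aa}=0$. This is double centring between samples and U-centring [18] within samples, so $\tilde A$ is unchanged when any sample is translated. The statistic and its variance estimator are
$$
T_n=\sum_{i,l}\frac{n_i}{n_i-e}\sum_{a\in\Lambda_i,b\in\Lambda_l}L_{ab},\qquad
\hat\sigma^2=2\sum_{i,l}\frac{n_in_l}{(n_i-1)(n_l-1-2e)}\sum_{a\in\Lambda_i,b\in\Lambda_l}\tilde A_{ab}^2 .
$$
The test of level $\vartheta$ rejects when $T_n>z_\vartheta\hat\sigma$, where $\bar\Phi(z_\vartheta)=\vartheta$ and $\bar\Phi=1-\Phi$.

**Remark.** Expanding the squares gives the estimator of [3], built from the unbiased trace estimators (see [19]). In [3] the coefficient of the sum of fourth powers is printed as $-1/\{(n_i-1)(n_i-2)\}$. Unbiasedness requires $-1/\{(n_i-2)(n_i-3)\}$, which is the version used here.

### 2.2 The null tail of $T_n/\hat\sigma$

The dimension, the distributions, $W$ and the $\beta_i$ may all depend on $n$. The constants $s>2$ and $K$ are fixed. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_s$ for the $L_s$ norm.

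**Assumption 1.** For all $i$ and $u\in\mathbb R^p$, $\|u^\top(\mathbf x_{i1}-\mu_i)\|_s\le K\|u^\top(\mathbf x_{i1}-\mu_i)\|_2$.

**Assumption 1\*.** $\mathbf x_{ij}=\mu_i+\Gamma_i\mathbf z_{ij}$, where the coordinates of $\mathbf z_{ij}$ are independent, with mean zero, variance one and $L_s$ norm at most $K$.

**Assumption 2.** $n_i\ge n/K$ for all $i$.

By Rosenthal's inequality, Assumption 1\* implies Assumption 1 with another $K$. Assumption A of [3] implies Assumption 1 with $s=8$, because its mixed moments up to order eight are those of independent coordinates. Assumption B of [3] implies Assumption 2.

Put $\theta=\mu^\top W\mu$ and
$$
\Psi=\sum_i\frac{\beta_i^2}{n_i}W^{1/2}\Sigma_iW^{1/2},\qquad d=\frac{\operatorname{tr}\Psi^2}{\|\Psi\|^2},\qquad v^2=2\operatorname{tr}\Psi^2+4\mu^\top W^{1/2}\Psi W^{1/2}\mu .
$$
We assume $\Psi\ne0$, so $1\le d\le p$. For $g\sim N(0,I_p)$, define
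$$
Q=\frac{|W^{1/2}\mu+\Psi^{1/2}g|^2-\theta-\operatorname{tr}\Psi}{v},\qquad \bar F(x)=\mathrm P(Q>x),\qquad \kappa=\mathbb EQ^3 .
$$
Under $\mathrm H_0$ we have $\kappa=\sqrt8\operatorname{tr}\Psi^3/(\operatorname{tr}\Psi^2)^{3/2}$, which lies between $d^{-3/2}$ and $\sqrt8\,d^{-1/2}$. We consider thresholds satisfying
$$
0\le x_n=O(\sqrt{\log n}),\qquad (1+x_n)^3\kappa\to0. \tag{2}
$$
The first condition covers all polynomially small levels. The second is the usual Cramér restriction for the Gaussian form $Q$, and it follows from the first if $d\ge(\log n)^4$. For bounded $x_n$ it says that $d\to\infty$, which is implied by Assumption C of [3] when the $\beta_i$ are fixed and nonzero.

Set $\nu=s/2$ under Assumption 1 and $\nu=1$ under Assumption 1\*. Define
$$
\pi_k=d^{\nu}\big(n^{1-s/2}d^{-s/2}\big)^k,\qquad \Delta(x)=\max_{k\ge2}\ \pi_k\exp\Big(-\frac{x^2}{2k}\Big).
$$

**Theorem 2.1.** Suppose that $\mathrm H_0$, Assumption 1 or 1\*, Assumption 2 and (2) hold. For every $\epsilon>0$, uniformly in $0\le x\le x_n$,
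$$
(1-o(1))\bar\Phi(x)\ \le\ \mathrm P(T_n>x\hat\sigma)\ \le\ (1+o(1))\bar\Phi(x)+n^{\epsilon}\Delta(x).
$$

The term $\Delta$ is attained in both classes of models.

**Theorem 2.2.** Take nonzero $\beta_i$, sample sizes satisfying Assumption 2, integers $D$ with $(\log n)^4\le D\le n^{O(1)}$, and $0\le x_n=O(\sqrt{\log n})$. For every $\epsilon>0$ there are symmetric null distributions, with $W=I$ and $d\sim D$, that satisfy (2) and Assumption 1 for some fixed $K$, and for which
$$
\mathrm P(T_n>x_n\hat\sigma)\ge n^{-\epsilon}\Delta(x_n)\qquad\text{for all large }n.
$$
The same holds for Assumption 1\*, with $\nu=1$ and i.i.d. factors.

The two theorems identify the exact range of the normal approximation.

**Corollary 2.3.** Let $0<\epsilon<1$ and
$$
x_*^2=4(s-2)\log n+4(s-\nu)\log d .
$$

(i) Under the conditions of Theorem 2.1, if $x_n^2\le(1-\epsilon)x_*^2$, then
$$
\sup_{0\le x\le x_n}\left|\frac{\mathrm P(T_n>x\hat\sigma)}{\bar\Phi(x)}-1\right|\to0 .
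$$

(ii) For every $D$ as in Theorem 2.2, there are models satisfying the conditions of Theorem 2.1, with $d\sim D$, for which this ratio exceeds a positive power of $n$ at $x^2=(1+\epsilon)x_*^2$.

Thus the critical level is $n^{-2(s-2)}d^{-s}$ under Assumption 1 and $n^{-2(s-2)}d^{-2(s-1)}$ under Assumption 1\*. Subject to (2), the factor model of [3] permits all levels above $(n^{-12}d^{-8})^{1-\epsilon}$. When $d=n^{o(1)}$, the exponent 12 is optimal within that model.

### 2.3 A safeguarded variance estimator

Fix $0<\omega<1/2-1/s$ and define
$$
\tilde r=\max_a\Big(\sum_b\tilde A_{ab}^2\Big)^{1/2},\qquad \tilde\sigma=\max(\hat\sigma,\ n^{\omega}\tilde r).
$$

**Theorem 2.4.** Suppose that Assumptions 1 and 2 hold, with arbitrary covariance matrices. Then $\mathrm P(\tilde\sigma=\hat\sigma)\to1$, whatever the means. Moreover, there is $c=c(s,\omega)>0$ such that, under $\mathrm H_0$,
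$$
\sup_{0\le x\le n^c}\left|\frac{\mathrm P(T_n>x\tilde\sigma)}{\bar F(x)}-1\right|=O(n^{-c}).
$$
If $x_n\le n^c$ and $(1+x_n)^3\kappa\to0$, then also $\mathrm P(T_n>x\tilde\sigma)/\bar\Phi(x)\to1$ uniformly on $[0,x_n]$.

So if $d$ grows at least like a power of $n$, normal critical values remain valid down to levels $\exp(-n^{c'})$, for some $c'>0$.

### 2.4 Alternatives and power

The proofs also give the following statement for the population scale $v$.

**Proposition 2.5.** Suppose that Assumptions 1 and 2 hold, with arbitrary means and covariances. For every $\epsilon>0$ there is $c>0$ such that, for large $n$ and all real $x$,
$$
\big|\mathrm P\{(T_n-\theta)/v>x\}-\bar F(x)\big|\le n^{-c}\bar F(x)+n^{1-s/2+\epsilon}.
$$
The exponent $1-s/2$ cannot be lowered. If $d\to\infty$, then $(T_n-\theta)/v\to N(0,1)$ in distribution. If in addition $0\le z_\vartheta\le n^c$, the tests based on $\hat\sigma$ and $\tilde\sigma$ both have power
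$$
\Phi\big\{(\theta-z_\vartheta\sqrt{2\operatorname{tr}\Psi^2})/v\big\}+o(1).
$$

Under Assumption D of [3], $v$ is asymptotic to the scale $\sigma_{n,q}$ used there. The main theorem of [3] is therefore a special case. The proposition also shows that with the population scale the threshold under Assumption 1 is only $(s-2)\log n$.

## 3 Least favourable models

The approximation fails when $k$ large observations are orthogonal to one another, yet have nearly the same inner products with every ordinary observation. Their contribution to $T_n$ then grows like $k$, while their contribution to $\hat\sigma$ grows like $\sqrt k$. The ratio is approximately $N(0,k)$, and $\pi_k$ is the largest possible probability of such a configuration, up to a factor $n^{o(1)}$.

Fix $k\ge1$ and $\gamma>0$, and put
$$
M=n^{\gamma}\sqrt{nD},\qquad \varpi=(n^\gamma M)^{-s},\qquad N=\lceil D^\nu\rceil,\qquad p=(k+1)D.
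$$
Let $w_i=\sqrt k\,(e_i-k^{-1}\mathbf 1)\in\mathbb R^k$, where $e_i$ is a coordinate vector. For a unit vector $u\in\mathbb R^D$, set $h_i(u)=(u,w_i\otimes u)\in\mathbb R^p$. Then
$$
h_i(u)^\top h_l(u)=k\mathbf 1\{i=l\},\qquad \sum_{i=1}^kh_i(u)=k(u,0). \tag{3}
$$
For $a\in\Lambda_i$, take $\mathbf x_a=(n_i/\beta_i)(G_a+\Xi_a)$. The pairs $(G_a,\Xi_a)$ are i.i.d., and $G_a\sim N(0,\Sigma_0)$ is independent of $\Xi_a$.

**Case 1 ($\nu=s/2$).** Choose unit vectors $u_1,\dots,u_N\in\mathbb R^D$ such that
$$
\sum_{m\le N}|y^\top u_m|^s\le C|y|^s\qquad\text{for all }y. \tag{4}
$$
Let $\Sigma_0=\operatorname{diag}(I_D,n^{-2\gamma}I_{kD})$. The vector $\Xi_a$ takes each value $\pm Mh_i(u_m)$ with probability $\varpi$, and is zero otherwise.

**Case 2 ($\nu=1$).** Let $u_1,\dots,u_D$ be the coordinate vectors. Let $\Gamma$ have the columns $(u_m,0)$ and $n^{-\gamma}h_i(u_m)$, for $m\le D$ and $i\le k$. Put $G_a=\Gamma g_a$ and $\Xi_a=\Gamma\xi_a$, where $g_a$ is standard normal. The coordinates of $\xi_a$ are independent, take each value $\pm n^\gamma M$ with probability $\varpi$, and are zero otherwise.

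Appendix A.5 proves that vectors satisfying (4) exist and that both cases have the stated properties.

## 4 Conclusions and discussions

We have found the worst-case size exponent of the test of [3] at every polynomially small level, and hence the exact range in which its normal $p$-values are reliable. The results are asymptotic, and the least favourable distributions depend on $n$. We have not determined the best exponent $c$ in Theorem 2.4. The exact threshold for $\hat\sigma$ also remains open when the spectrum violates (2), and when $d$ grows faster than every power of $n$.

## Appendix A Proofs of main results

### A.1 Notation and preliminary lemmas

Rescale $W$ so that $\operatorname{tr}\Psi^2=1$. Then $\|\Psi\|=d^{-1/2}$. Constants $c,C>0$ may change from line to line and depend only on fixed parameters, and $n$ is always large. A quantity is *negligible* if it is at most $\exp(-n^c)$ in absolute value. An event holds *w.o.p.* (with overwhelming probability) if its complement has negligible probability.

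For $a\in\Lambda_i$, let $Y_a=(\beta_i/n_i)W^{1/2}(\mathbf x_a-\mu_i)$ and $\Psi_a=\operatorname{Cov}(Y_a)$. Then $\sum_a\Psi_a=\Psi$ and $\Psi_a\preceq K\Psi/n$. Put $A_{ab}=Y_a^\top Y_b$ for $a\ne b$, $A_{aa}=0$, and
$$
U_J=\sum_{a,b\in J}A_{ab},\quad S_J=\sum_{a\in J}Y_a,\quad V^2=2\sum_{a,b}A_{ab}^2,\quad r_a=|\Psi^{1/2}Y_a|,\quad \hat r_a^2=\sum_bA_{ab}^2,\quad \hat r=\max_a\hat r_a .
$$
We omit $J$ when $J=\{1,\dots,n\}$. For deterministic $u$,
$$
\|u^\top Y_a\|_s\le Cn^{-1/2}|\Psi^{1/2}u|,\qquad \|r_a\|_s\le Cn^{-1/2},\qquad \|A_{ab}\|_s\le C/n. \tag{A.1}
$$
The first bound follows from Assumption 1. The second follows from it by Minkowski's inequality in $L_{s/2}$, and the third by conditioning on $Y_a$. The bounds remain true if some of the $Y_a$ are replaced by independent $G_a\sim N(0,\Psi_a)$.

We use three standard facts. In them, $\zeta>0$ is any fixed number.

**(F1)** Let $0\le\xi_b\le h$ be adapted, and let $m=\sum_b\mathbb E(\xi_b\mid\text{past})$. For $t\ge1$, with probability at least $1-2e^{-t}$,
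$$
\Big|\sum_b\xi_b-m\Big|\le m/t+ht^2 .
$$
Indeed, $\exp\{\pm(\sum\xi_b-m)/(ht)-m/(ht^2)\}$ has mean at most one, because $e^y\le1+y+y^2$ for $|y|\le1$.

**(F2)** Let $\xi_b$ be independent centred vectors with $\sum_b\mathbb E|\xi_b|^2\le w^2$. Then w.o.p.
$$
\Big|\sum_b\xi_b\mathbf 1\{|\xi_b|\le w\}\Big|\le n^\zeta w,\qquad \sum_b\min(|\xi_b|^2,w^2)\le n^\zeta w^2 .
$$
The second bound follows from (F1). For the first, the mean of the truncated sum has norm at most $w$. By the Hilbert-space Bernstein inequality [20], a deviation $tw$ from this mean has probability at most $2\exp\{-t^2/(2+4t/3)\}$.

**(F3)** A Gaussian polynomial $Z$ of degree at most two satisfies $\|Z\|_4\le3\|Z\|_2$, and $|Z|\le n^\zeta\|Z\|_2$ w.o.p. [21]. If $\operatorname{Var}Z=1$, then $\mathrm P(|Z-x|\le h)\le C\sqrt h$ for all $x$ [22].

For $\delta\in\mathbb R^p$, put $v_\delta^2=2+4\delta^\top\Psi\delta$. With $\Psi_J=\sum_{a\in J}\Psi_a$ and $G_J=\sum_{a\in J}G_a$, define
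$$
H_J(\delta)=\frac{U_J+2\delta^\top S_J}{v_\delta},\qquad Q_J(\delta)=\frac{|G_J|^2-\operatorname{tr}\Psi_J+2\delta^\top G_J}{v_\delta}.
$$
For the full index set and $\delta=W^{1/2}\mu$, the latter has the law of $Q$.

**Lemma A.1.**

(i) For $y\ge0$, $\mathrm P\{Q_J(\delta)>y\}\le\exp\{-y^2/(2+4yd^{-1/2})\}$. Also $\kappa\le6d^{-1/2}$.

(ii) We have $\bar F(x)\ge e^{-C(1+x_+^2)}$. If $h>0$ and $h(1+x_+)\le1$, then
$$
\bar F(x-h)-\bar F(x+h)\le C(\sqrt h+hx_+)\bar F(x).
$$

(iii) If $(1+x_n)^3\kappa\to0$, then $Q\to N(0,1)$ in distribution and $\bar F/\bar\Phi\to1$ uniformly on $[0,x_n]$.

*Proof.* Let $\rho=\|\Psi_J\|/v_\delta\le d^{-1/2}$. The cumulants of $Q_J(\delta)$ of order $m\ge2$ are
$$
\kappa_m=2^{m-1}(m-1)!\,\big(\operatorname{tr}\Psi_J^m+m\,\delta^\top\Psi_J^{m-1}\delta\big)/v_\delta^m .
$$
Hence $\kappa_2\le1$ and $\kappa_3\ge8\rho^3$. For $m\ge3$,
$$
\kappa_m\le\tfrac12m!(2\rho)^{m-2},\qquad \kappa_m\le\tfrac16m!(2\rho)^{m-3}\kappa_3. \tag{A.2}
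$$
The first inequality bounds the cumulant generating function by $t^2/\{2(1-2\rho t)\}$ for $0\le t<1/(2\rho)$. This gives (i).

The variable $Q$ is a convex function of $g$. By Ehrhard's inequality for convex sets [23], $\psi=\Phi^{-1}(1-\bar F)$ is therefore concave where it is finite. Since $\mathbb EQ=0$, $\mathbb EQ^2=1$ and $\mathbb EQ^4\le81$, the Paley–Zygmund inequality gives $\mathrm P(Q\le-c)\ge c$ and $\mathrm P(Q>c)\ge c$. Thus $\psi(-c)\ge-C$ and $\psi(0)\le C$, so $\psi$ has bounded slope on $[0,\infty)$. This proves the lower bound in (ii). It also shows that the hazard rate of $Q$ is at most $C(1+x)$ for $x\ge0$, which gives the second bound for $x\ge1$. For $x\le1$, use (F3) and $\bar F(1)\ge c$.

For (iii), write $\log\mathbb Ee^{zQ}=z^2/2+R(z)$. By (A.2), $|R(z)|\le\kappa|z|^3/3$ and $|R'(z)|\le C\kappa|z|^2$ for complex $|z|\le\kappa^{-1/3}/2$. Under the law tilted by $e^{xQ}$, the variable $Q-x$ has characteristic function $\exp\{-t^2/2+R(x+\mathrm it)-R(x)\}$. Esseen's inequality with cutoff $\kappa^{-1/3}/4$ bounds its Kolmogorov distance from $N(0,1)$ by $\ell=C\{\kappa(1+x)^2+\kappa^{1/3}\}$. Taking $x=0$ gives the weak convergence. The function $t\mapsto e^{-xt}\mathbf 1\{t>0\}$ has variation at most two, so undoing the tilt gives
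$$
\bar F(x)=e^{R(x)}\{\bar\Phi(x)+O(\ell e^{-x^2/2})\}=e^{R(x)}\bar\Phi(x)\{1+O((1+x)\ell)\}.
$$
Both $R(x)$ and $(1+x)\ell$ tend to zero uniformly on $[0,x_n]$. ∎

**Lemma A.2.** Fix $\zeta>0$. W.o.p., for all $a$ and $l$,
$$
\sum_b\min(A_{ab}^2,n^{-1/2}r_a^2)\ge(1-n^{-c})r_a^2,\qquad \sum_b\min(r_b^2,n^{-1/2})\ge1-n^{-c}, \tag{A.3}
$$
$$
\Big|\sum_{b\in\Lambda_l}A_{ab}\Big|\le n^\zeta\hat r_a, \tag{A.4}
$$
$$
\frac{\hat\sigma}V=1+O(n^{-1/4}),\qquad \frac{\tilde r}{\hat r}=1+O(n^{-1/4}),\qquad T_n-\theta=U+2\mu^\top W^{1/2}S+O(n^{-1/4}V). \tag{A.5}
$$
In particular, $V^2\ge2-4n^{-c}$ w.o.p.

*Proof.* Condition on $Y_a$. If $r_a=0$, the $a$th row vanishes almost surely. Otherwise the $A_{ab}^2$ are independent, and their means sum to at least $(1-K/n)r_a^2$. By (A.1), truncation at $n^{-1/2}r_a^2$ lowers this sum by at most $Cn^{-(s-2)/4}r_a^2$. Fact (F1) with $t=n^{1/6}$ gives the first part of (A.3). The second part follows in the same way from $\sum_b\mathbb Er_b^2=1$.

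Next apply (F2) conditionally, with $w=r_a$. In (A.4), the terms of modulus at most $r_a$ have a sum bounded by $n^{\zeta/2}r_a\le2n^{\zeta/2}\hat r_a$. There are at most $n^{\zeta/2}$ other terms, each bounded by $\hat r_a$. This proves (A.4).

By translation invariance, $\tilde A$ can be computed from $A$ in place of $L$. So (A.4) with $\zeta=1/4$ gives
$$
|\tilde A_{ab}-A_{ab}|\le Cn^{-3/4}\Big(\hat r_a+\hat r_b+n^{-1}\sum_{a'}\hat r_{a'}\Big).
$$
Hence $\tilde A-A$ has Frobenius norm $O(n^{-1/4}V)$ and row norms $O(n^{-1/4}\hat r)$. The weights in $\hat\sigma^2$ are $1+O(1/n)$, so the first two claims of (A.5) follow. The remainder in the last claim equals $\sum_i(n_i-1)^{-1}U_{\Lambda_i}$. Its modulus is at most $Cn^{-3/4}\sum_a\hat r_a\le Cn^{-1/4}V$. ∎

### A.2 Relative approximation in the absence of large observations

Fix $0<\gamma<1/2-1/s$, and put
$$
\tau=n^{-\gamma},\qquad \alpha=n^{1-s/2}\tau^{-s}\le n^{-c}.
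$$
Let $\mathcal G_J(\delta)$ be the event that
$$
r_a\le\tau,\qquad |A_{ab}|\le\tau,\qquad |\delta^\top Y_a|\le\tau v_\delta\qquad\text{for all }a,b\in J.
$$
Write $\mathcal G$ for this event when $J$ is the full set and $\delta=0$. By (A.1), $\mathrm P\{\mathcal G_J(\delta)^c\}\le C\alpha$.

**Lemma A.3.** Uniformly in $J$, $\delta$ and $x\in\mathbb R$,
$$
(1-n^{-c})\mathrm P\{Q_J(\delta)>x+n^{-c}\}-e^{-n^c}\le\mathrm P\{H_J(\delta)>x,\ \mathcal G_J(\delta)\}\le(1+n^{-c})\mathrm P\{Q_J(\delta)>x-n^{-c}\}+e^{-n^c}.
$$

*Proof.* Choose $\zeta>0$ with $2\zeta\le\gamma$ and $(1/2-2\zeta)\min(s,3)>1$. Put $\eta=n^{-\zeta}$, and for $y\in\mathbb R$ let $f(t)=\{1+e^{-(t-y)/\eta}\}^{-1}$. Then
$$
|f^{(m)}|\le C\eta^{-m}f\quad(m\le3),\qquad f(t+h)\le e^{|h|/\eta}f(t). \tag{A.6}
$$
In $\mathbb E[f(H_J(\delta))\mathbf 1_{\mathcal G_J(\delta)}]$ we replace the $Y_a$ by the $G_a$ one at a time, in both factors.

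Consider the step at index $a$. Denote the other vectors by $Z_b\in\{Y_b,G_b\}$, and let $S^-$, $H^-$ and $\mathcal G^-$ be the sum, statistic and event formed from them. Inserting $Z\in\{Y_a,G_a\}$ changes the statistic to $H^-+\eta X$, where
$$
X=2Z^\top(S^-+\delta)/(\eta v_\delta).
$$
It changes the event to $\mathcal G^-\cap\mathcal B_0$, where
$$
\mathcal B_0=\big\{|\Psi^{1/2}Z|\le\tau,\ \ |\delta^\top Z|\le\tau v_\delta,\ \ \max_b|Z^\top Z_b|\le\tau\big\}.
$$
Define
$$
\mathcal K=\mathcal G^-\cap\Big\{|\Psi^{1/2}S^-|\le n^\zeta,\ \sum_b|\Psi^{1/2}Z_b|^s\le1\Big\},\qquad \mathcal B=\mathcal B_0\cap\{|X|\le1\}.
$$

We first show that $\mathcal G^-\cap\mathcal B_0$ can be replaced by $\mathcal K\cap\mathcal B$ at negligible cost. On $\mathcal G^-$,
$$
\sum_b|\Psi^{1/2}Z_b|^s\le\tau^{s-2}\sum_b\min(|\Psi^{1/2}Z_b|^2,1).
$$
So (F2) with $w=1$ shows that $\mathrm P(\mathcal G^-\setminus\mathcal K)$ is negligible. Next, condition on a value of $Z$ with $|\Psi^{1/2}Z|\le\tau$, and apply (F2) to the $Z^\top Z_b$ with $w=\tau$. W.o.p., the event $\mathcal G^-\cap\mathcal B_0$ then implies $\eta|X|\le4n^{\zeta/2}\tau\le\eta$.

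Now condition on the $Z_b$, and write $\mathbb E_Z$ and $\mathrm P_Z$ for integration over $Z$. On $\mathcal K$, (A.1) gives
$$
(\mathbb E_Z|X|^s)^{1/s}\le Cn^{2\zeta-1/2},\qquad \mathbb E_Z|X|^s+\mathrm P_Z(\mathcal B^c)\le C\alpha/n .
$$
Consequently, both $\mathbb E_Z[(1+|X|+X^2)\mathbf 1_{\mathcal B^c}]$ and $\mathbb E_Z[|X|^3\mathbf 1_{\mathcal B}]\le\mathbb E_Z|X|^{\min(s,3)}$ are $O(n^{-1-c})$. Taylor's formula, (A.6) and $\mathbb E_ZX=0$ yield
$$
\mathbb E_Z[f(H^-+\eta X)\mathbf 1_{\mathcal B}]=f(H^-)+\tfrac12\eta^2f''(H^-)\,\mathbb E_ZX^2+O(n^{-1-c})f(H^-).
$$
The first two terms on the right are the same for both choices of $Z$, and their sum is at least $f(H^-)/2$. One replacement therefore multiplies the expectation by $1+O(n^{-1-c})$ and adds a negligible term. All the replacements together give a factor $1+O(n^{-c})$ and a negligible term.

For the Gaussian vectors, the event $\mathcal G_J(\delta)$ holds w.o.p., by (A.1) and (F3). Their statistic differs from $Q_J(\delta)$ by $v_\delta^{-1}\sum_{a\in J}(|G_a|^2-\operatorname{tr}\Psi_a)$. This difference has variance at most $\sum_a\operatorname{tr}\Psi_a^2\le C/n$, so its modulus is at most $n^{-1/4}$ w.o.p. Finally,
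$$
\mathbf 1\{t>y+\sqrt\eta\}-e^{-1/\sqrt\eta}\le f(t)\le\mathbf 1\{t>y-\sqrt\eta\}+e^{-1/\sqrt\eta}.
$$
Taking $y=x\pm\sqrt\eta$ completes the proof. ∎

**Lemma A.4.** Fix $\zeta>0$. W.o.p., $\mathcal G$ implies $\hat r\le n^\zeta\tau$ and $|V^2-2|\le n^{-c}$. Under $\mathrm H_0$, for some $c>0$,
$$
\mathrm P(T_n>x\hat\sigma,\ \mathcal G)=\{1+O(n^{-c})\}\bar F(x),\qquad 0\le x\le n^c. \tag{A.7}
$$

*Proof.* The bound on $\hat r$ follows from (F2), applied to each row given $Y_a$ with $w=\tau$. In particular we may assume $\hat r^2\le\tau$. The lower bound on $V$ is in Lemma A.2.

For the upper bound, write $V^2/4=\sum_b\xi_b$ with $\xi_b=\sum_{a<b}A_{ab}^2$. Then
$$
\sum_b\mathbb E(\xi_b\mid Y_1,\dots,Y_{b-1})=\sum_a\xi_a',\qquad \xi_a'=\sum_{b>a}Y_a^\top\Psi_bY_a\le r_a^2,\qquad \sum_a\mathbb E\xi'_a\le\tfrac12 .
$$
Apply (F1) to $\min(\xi_b,\tau)$ and then to $\min(\xi_a',\tau)$, with $t=\tau^{-1/3}$. On $\mathcal G\cap\{\hat r^2\le\tau\}$ neither truncation has any effect, so $V^2\le2+C\tau^{1/3}$.

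By (A.5), outside an event of negligible probability, the event in (A.7) lies between the two events $\{H(0)>x\pm(1+x)n^{-c_1}\}\cap\mathcal G$, for some $c_1>0$. Lemmas A.3 and A.1(ii) now give (A.7) for small enough $c$. ∎

### A.3 Patterns of large observations

A *pattern* is a triple $(I,B,\mathcal M)$, where $I$ and $B$ are disjoint index sets and $\mathcal M$ is a family of disjoint pairs of other indices. Its size is $|I|+|B|+|\mathcal M|$. Let $J$ be the set of unused indices, and put $\delta_I=\sum_{a\in I}Y_a$. Let $\mathcal E(I,B,\mathcal M)$ be the event
$$
r_a>\tau\ \ (a\in I),\qquad |\delta_I^\top Y_b|>\tau v_{\delta_I}\ \ (b\in B),\qquad |A_{ab}|>\tau\ \ (\{a,b\}\in\mathcal M).
$$
It does not involve the vectors indexed by $J$. Integrate first over $B$ and $\mathcal M$, and then over $I$. By (A.1), each index of $I\cup B$ costs a factor $C\alpha/n$, and each pair costs $C\alpha/n^2$. Hence
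$$
\sum_{\text{patterns of size }m}\mathrm P\{\mathcal E(I,B,\mathcal M)\}\le(C\alpha)^m. \tag{A.8}
$$

The *realized pattern* is built as follows. Take $I=\{a:r_a>\tau\}$, and then $B=\{b\notin I:|\delta_I^\top Y_b|>\tau v_{\delta_I}\}$. Finally, choose by a fixed rule a maximal family $\mathcal M$ of disjoint pairs of remaining indices with $|A_{ab}|>\tau$. For this pattern both $\mathcal E(I,B,\mathcal M)$ and $\mathcal G_J(\delta_I)$ occur. On $\mathcal G^c$ its size is at least one.

### A.4 Proof of Theorem 2.1

By (2), we can fix an integer $m_0\ge2$ such that $n^{1-m_0(s-2)/4}=o(\bar\Phi(x_n))$. Then choose $0<\gamma\le(s-2)/(4s)$ with $2sm_0\gamma<\epsilon$, so that $\alpha\le n^{-(s-2)/4}$.

By (A.7) and Lemma A.1(iii), the event $\mathcal G$ contributes $(1+o(1))\bar\Phi(x)$. This proves the lower bound. It remains to show that
$$
\mathrm P(T_n>x\hat\sigma,\ \mathcal G^c)\le o(\bar\Phi(x))+n^\epsilon\Delta(x). \tag{A.9}
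$$
Since $\mathrm P(\mathcal G^c)\to0$, we may assume that $x$ exceeds any given constant.

**Step 1. Reduction to the unused indices.** Outside an event of probability $o(\bar\Phi(x_n))$, the conclusions of Lemma A.2 hold, and so do the following two statements.

(a) The realized pattern has size at most $m_0$.

(b) Every row with $r_a\le\tau$ has at most $m_0$ entries of modulus greater than $\tau$, and the sum of its other entries has modulus at most one.

Statement (a) follows from (A.8). For (b), condition on $Y_a$. The entries are then independent, and each has modulus above $\tau$ with probability at most $Cn^{-s/2}$. So the bound on their number fails for some row with probability at most $n(C\alpha)^{m_0}$. The bound on the remaining sum is (F2).

Work with the realized pattern, and let $O$ be the set of indices used by $B$ and $\mathcal M$. Then
$$
U=v_{\delta_I}H_J(\delta_I)+2\sum_{a\in O}\sum_{b\in J}A_{ab}+\sum_{a,b\notin J}A_{ab}.
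$$
We have $|A_{ab}|\le V$, $V\ge1$ and $|J^c|\le2m_0$, and (b) applies to every $a\in O$. So the last two sums are $O(V)$. By (A.5), the inequality $T_n>x\hat\sigma$ therefore implies
$$
v_{\delta_I}H_J(\delta_I)>(x-C)V. \tag{A.10}
$$

**Step 2. Comparison of the two scales.** Deleting at most $m_0$ terms from the truncated sums in (A.3) gives
$$
V^2\ge4\sum_{a\in I,\,b\notin I}A_{ab}^2+2\sum_{a,b\notin I}A_{ab}^2\ge(1-n^{-c})\Big(2+4\sum_{a\in I}r_a^2\Big).
$$
Join distinct $a,b\in I$ by an edge if $|Y_a^\top\Psi Y_b|>\tau r_ar_b$. Let $k(I)$ be the size of the largest connected component, with $k(\emptyset)=1$. By the Cauchy–Schwarz inequality,
$$
\delta_I^\top\Psi\delta_I\le\sum_{\text{components }\mathcal C}\Big(\sum_{a\in\mathcal C}r_a\Big)^2+\tau\Big(\sum_{a\in I}r_a\Big)^2\le\{k(I)+m_0\tau\}\sum_{a\in I}r_a^2 .
$$
Hence $V/v_{\delta_I}\ge(1-n^{-c})/\sqrt{k(I)}$. So (A.10) implies the event
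$$
\{H_J(\delta_I)>x/\sqrt{k(I)}-C\}\cap\mathcal G_J(\delta_I). \tag{A.11}
$$

**Step 3. The conditional tail.** Fix a deterministic pattern and condition on the vectors outside $J$. This determines $\mathcal E(I,B,\mathcal M)$, $\delta_I$ and $k=k(I)$, and it leaves the law of the vectors in $J$ unchanged. We have $x=O(\sqrt{\log n})$ and $xd^{-1/2}\le x\kappa^{1/3}\to0$. Lemmas A.3 and A.1(i) therefore bound the conditional probability of (A.11) by $n^{o(1)}e^{-x^2/(2k)}$, uniformly in the pattern and the conditioning values. A union bound gives
$$
\mathrm P(T_n>x\hat\sigma,\ \mathcal G^c)\le o(\bar\Phi(x))+n^{o(1)}\sum_{k=1}^{m_0}p_k\,e^{-x^2/(2k)}, \tag{A.12}
$$
where $p_k$ is the sum of $\mathrm P\{\mathcal E(I,B,\mathcal M),\,k(I)=k\}$ over all patterns of size between $1$ and $m_0$.

**Step 4. The probability of a cluster.** By (A.8), $p_1\le C\alpha$. So the term $k=1$ in (A.12) is $o(\bar\Phi(x))$. For the other terms we first show that
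$$
\mathrm P(r_a>\tau)\le C\tau^{-2s}(nd)^{-s/2}d^\nu+e^{-n^c}. \tag{A.13}
$$
For $\nu=s/2$ this follows from (A.1). Under Assumption 1\*, write $\Psi^{1/2}Y_a=\sum_\ell y_\ell z_\ell$, with deterministic vectors $y_\ell$ and independent factors $z_\ell$. Since $\sum_\ell y_\ell y_\ell^\top\preceq K\Psi^2/n$ and $\gamma<1/4$,
$$
|y_\ell|^2\le K/(nd),\qquad \sum_\ell|y_\ell|^2\le K/n\le\tau^4 .
$$
By (F2) with $w=\tau^2$, w.o.p. the inequality $r_a>\tau$ forces $|y_\ell z_\ell|>\tau^2$ for some $\ell$. This has probability at most $C\tau^{-2s}\sum_\ell|y_\ell|^s\le C\tau^{-2s}(nd)^{-s/2}d$, which proves (A.13).

If $a$ and $b$ are joined and $r_b>\tau$, then $|Y_a^\top\Psi Y_b|>\tau^2r_a$. Since $|\Psi^{3/2}Y_a|\le d^{-1/2}r_a$, (A.1) gives
$$
\mathrm P\big(|Y_a^\top\Psi Y_b|>\tau^2r_a\ \big|\ Y_a\big)\le C\tau^{-2s}(nd)^{-s/2}. \tag{A.14}
$$

If $k(I)=k\ge2$, the graph contains a tree on $k$ indices. There are at most $Cn^k$ rooted trees of this size. Fix one of them. Integrating and summing over the rest of the pattern, as in (A.8), gives a factor at most $\sum_{m\ge0}(C\alpha)^m\le2$. Then integrate the tree from its leaves using (A.14), and apply (A.13) at the root. We obtain
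$$
p_k\le C\tau^{-2sk}\pi_k+e^{-n^c},\qquad 2\le k\le m_0 .
$$
Since $2sm_0\gamma<\epsilon$, substituting this into (A.12) proves (A.9). ∎

### A.5 Proofs of Theorem 2.2 and Corollary 2.3

Let $k$ attain the maximum in $\Delta(x_n)$, computed with $D$ in place of $d$. It is bounded in $n$, because $\Delta(x_n)\ge n^{-C}$ and $\pi_k\le n^{-k(s-2)/2}$. We use the models of Section 3 with this $k$, and with $\gamma$ so small that $2sk\gamma\le\epsilon/2$ for all $n$. We do not rescale $W$ here, since (A.5) is scale invariant. Thus $Y_a=G_a+\Xi_a$.

**The assumptions hold.** For an $N\times D$ standard Gaussian matrix, Chevet's inequality [24] bounds the expected $\ell_2\to\ell_s$ norm by $C(N^{1/s}+\sqrt D)$. When $N=\lceil D^{s/2}\rceil$, this is at most $C\sqrt D$. The lengths of the rows are independent of their directions and have mean at least $c\sqrt D$. By Jensen's inequality, the matrix of directions has expected norm at most $C$. So vectors satisfying (4) exist.

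In Case 1, (4) gives
$$
\|y^\top\Xi_a\|_s\le Cn^{-\gamma}|y|\le C(y^\top\Sigma_0y)^{1/2},
$$
so Assumption 1 holds. Since $\mathrm P(\Xi_a\ne0)\to0$, Hölder's inequality gives $\operatorname{Cov}(\Xi_a)\preceq o(1)\Sigma_0$.

In Case 2, the coordinates of $g_a+\xi_a$ are i.i.d., with bounded $s$th moment and variance $1+o(1)$. So Assumption 1\* holds after standardizing them.

In both cases $\|\Sigma_0-\operatorname{diag}(I_D,0)\|\le kn^{-2\gamma}$. It follows that $d\sim D$ and $\kappa=O(D^{-1/2})$, and hence (2) holds.

**The tail is large.** Let $\mathcal S$ be the event that exactly $k$ of the $\Xi_a$ are nonzero, and that these equal $Mh_1(u),\dots,Mh_k(u)$ for a common $u\in\{u_1,\dots,u_N\}$. Since $nN\varpi\to0$,
$$
\mathrm P(\mathcal S)\ge cN(n\varpi)^k\ge c\,n^{-2sk\gamma}\pi_k. \tag{A.15}
$$
Condition on a value of $(\Xi_a)$ in $\mathcal S$. By (3), for $a\ne b$,
$$
A_{ab}=G_a^\top G_b+\Xi_a^\top G_b+\Xi_b^\top G_a .
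$$
By (F3), w.o.p. the array $(G_a^\top G_b)_{a\ne b}$ has sum and Frobenius norm of order at most $n^{1+\gamma/2}\sqrt D=n^{-\gamma/2}M\sqrt n$.

By (3) again, the other two terms sum to $2kM\sqrt n\,z-2\sum_a\Xi_a^\top G_a$, where $z=n^{-1/2}\sum_b(u,0)^\top G_b$. The variable $z$ is centred normal with variance at least one. For each of the $k$ nonzero $\Xi_a$, the variables $\Xi_a^\top G_b$ are i.i.d. normal with variance $M^2\{1+O(n^{-2\gamma})\}$. Apply (F3) to these variables and to their centred sums of squares. W.o.p.,
$$
U=2M\sqrt n\,\{kz+O(n^{-c})\},\qquad V=2M\sqrt{kn}\,\{1+O(n^{-c})\}. \tag{A.16}
$$
If (A.5) also holds, then $z>x_n/\sqrt k+1$ implies $T_n>x_n\hat\sigma$. Therefore
$$
\mathrm P(T_n>x_n\hat\sigma)\ge\mathrm P(\mathcal S)\,\bar\Phi(x_n/\sqrt k+1)-e^{-n^c}\ge n^{-\epsilon}\Delta(x_n).
$$
This proves Theorem 2.2. ∎

For the corollary, note that $x_*^2=-4\log\pi_2$ and $\pi_2\le n^{2-s}$. For $k\ge2$ we have $\pi_k\le\pi_2^{k/2}$ and $2(k-1)/k\le k/2$. If $x^2\le(1-\epsilon)x_*^2$, it follows that
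$$
e^{x^2/2}\Delta(x)\le\max_{k\ge2}\pi_2^{\,k/2-2(1-\epsilon)(k-1)/k}\le\pi_2^{\epsilon}\le n^{-\epsilon(s-2)} .
$$
If $x^2=(1+\epsilon)x_*^2$, the term $k=2$ gives $e^{x^2/2}\Delta(x)\ge\pi_2^{-\epsilon}\ge n^{\epsilon(s-2)}$. Now apply Theorems 2.1 and 2.2 with $\epsilon(s-2)/2$ in place of $\epsilon$. In part (ii), take $x_n^2=(1+\epsilon)x_*^2+1$, with $x_*$ computed from $D$. Since $d\sim D$, this exceeds the required $x^2$ by $1+o(1)$, which costs only a constant factor. ∎

### A.6 Proof of Theorem 2.4

First take $\gamma\in(\omega,1/2-1/s)$. By Lemma A.4 and (A.5), w.o.p. $\mathcal G$ implies $n^\omega\tilde r\le1\le\hat\sigma$. Hence $\mathrm P(\tilde\sigma=\hat\sigma)\to1$. Together with (A.7) and Lemma A.1(ii), this also gives the lower bound $\{1-O(n^{-c})\}\bar F(x)$ for $0\le x\le n^c$, if $c$ is small enough.

For the upper bound, take $\gamma=\omega/2$ and $\zeta=\omega/4$. Since $\tilde\sigma\ge\hat\sigma$, (A.7) bounds the contribution of $\mathcal G$. For $x\le1$, the contribution of $\mathcal G^c$ is at most $C\alpha\le Cn^{-c}\bar F(x)$. For $x\ge1$, by Lemma A.1(ii), it suffices to show that w.o.p. $\mathcal G^c$ implies $T_n<\tilde\sigma$.

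On $\mathcal G^c$, (A.3) gives $\hat r\ge\tau/2$. By (A.5),
$$
\tilde\sigma\ge n^\omega\hat r/2\ge n^{\omega/2}/4 .
$$
By (A.8), the realized pattern has size at most $n^\zeta$ w.o.p. Then (A.4) gives
$$
|U-U_J|\le2\sum_{a\notin J}\Big|\sum_bA_{ab}\Big|+\sum_{a,b\notin J}|A_{ab}|\le Cn^{2\zeta}\hat r\le Cn^{-\omega/2}\tilde\sigma .
$$
The probability that $U_J>n^\zeta$ for the realized pattern is at most
$$
\sum_{\text{patterns}}\mathrm P\{\mathcal E(I,B,\mathcal M)\}\ \mathrm P\{U_J>n^\zeta,\ \mathcal G_J(0)\}.
$$
This is negligible by (A.8) and Lemmas A.3 and A.1(i). Finally, $n^\zeta\le4n^{-\omega/4}\tilde\sigma$ and $|T_n-U|\le Cn^{-1/4}\tilde\sigma$. Adding the three bounds gives $T_n<\tilde\sigma$. The last assertion of the theorem follows from Lemma A.1(iii). ∎

### A.7 Proof of Proposition 2.5

Take $\delta=W^{1/2}\mu$ and $\gamma$ with $s\gamma<\epsilon$. Then $\mathrm P\{\mathcal G(\delta)^c\}=o(n^{1-s/2+\epsilon})$. By (A.5) and Lemma A.4, w.o.p. $\mathcal G(\delta)$ implies
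$$
(T_n-\theta)/v=H(\delta)+O(n^{-1/4}).
$$
For $x\le n^c$, the stated bound follows from Lemmas A.3 and A.1(ii). For $x>n^c$, both $\bar F(x)$ and the contribution of $\mathcal G(\delta)$ are negligible, by Lemmas A.3 and A.1(i).

For sharpness, use Case 1 with $k=1$ and any $D$ as in Theorem 2.2. The proofs of (A.15) and (A.16) apply unchanged, and $v\asymp n\sqrt D$. The event $\mathcal S\cap\{z>1\}$ gives
$$
\mathrm P(T_n/v>cn^\gamma)\ge c\,n^{1-s/2-2s\gamma},
$$
whereas $\bar F(cn^\gamma)$ is negligible. Since $\gamma>0$ is arbitrary, the exponent cannot be lowered.

If $d\to\infty$, then $\kappa\to0$ by Lemma A.1(i), and asymptotic normality follows from Lemma A.1(iii). By Lemma A.4, (A.5) and Theorem 2.4, with probability tending to one,
$$
\tilde\sigma=\hat\sigma=\sqrt{2\operatorname{tr}\Psi^2}\,\{1+O(n^{-c_1})\}
$$
for some $c_1>0$. Taking $c<c_1$ gives the power formula. ∎
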